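# A Short Proof of the Prior-Dependent Bounds for Bayesian Fixed-Budget Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Bayesian fixed-budget best-arm identification (BAI) with Gaussian priors. Nguyen, Aouali, György and Vernade (2025) bounded the expected probability of error of fixed allocations in multi-armed, linear and hierarchical bandits. Their proofs work out the distribution of the posterior means in each model. We give one short proof for all three models in which that distribution never appears. The posterior probability of confusing two arms is at most a multiple of the posterior density of their gap at zero, and the posterior density averages to the prior density. The bounds follow with smaller constants, and the same proof covers adaptive sampling with guaranteed exploration.

## 1 INTRODUCTION

In fixed-budget BAI, a learner spends $n$ noisy observations on $K$ arms and then names the arm it believes to be best (Audibert et al., 2010). In the Bayesian version, the instance is drawn from a known prior. Performance is measured by the *expected probability of error* (PoE), in which the error is also averaged over this draw (Atsidakou et al., 2022). Nguyen et al. (2025) analyzed Prior-Informed BAI (PI-BAI), which splits the budget in advance and recommends the arm with the largest posterior mean. Their main result is a prior-dependent $\mathcal O(1/\sqrt n)$ bound on its expected PoE, stated for multi-armed, linear and hierarchical bandits (their Theorems 4.1, 4.2 and 4.4).

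**The question of averaging over the history.** Given the observations, the error is controlled by a Gaussian tail bound. Most of the existing proof is spent on the expectation of this bound. It derives the law of the posterior means, integrates against it, and simplifies the result, once for each model. Yet in all three cases the final exponent depends on the prior alone. This suggests a question: *can the expectation be read off the prior, without knowing how the posterior means are distributed?*

**Prior works on Bayesian BAI.** Atsidakou et al. (2022) obtained a bound of the same shape for an elimination algorithm with equal prior variances, by integrating a per-instance bound over the prior. The closest work is Nguyen et al. (2025), and we know of no other proof of their theorems. We keep their opening step, which conditions on the history and splits the error over pairs of arms. Prior mass near ties is already known to govern Bayesian BAI (Komiyama et al., 2024; Jang et al., 2024; Huang et al., 2026). The averaging identity we use is also classical: it says that the Savage–Dickey density ratio (Dickey and Lientz, 1970) has mean one. Appendix A gives a fuller comparison.

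**Contributions.** **1)** We observe that the Gaussian tail bound is a posterior density in disguise, so the tower rule gives its expectation. This proves a bound for any Gaussian prior in a few lines (Section 4). The only statistical result we quote is the formula for a Gaussian posterior. **2)** The three theorems of Nguyen et al. (2025) follow by substitution, with their right-hand sides multiplied by $1/4$, $1/4$ and $\sqrt2/4$. **3)** The proof applies to adaptive algorithms that guarantee a minimum number of pulls of each arm.

## 2 A COMMON GAUSSIAN MODEL

**Notation.** We write $[K]=\{1,\dots,K\}$ and $\|x\|_A^2=x^\top Ax$. The canonical basis vectors are $e_i$, and $\Delta_K^+$ is the set of probability vectors with $K$ positive entries. Sums over $i\ne j$ run over ordered pairs.

**Background.** The arms are distinct vectors $x_1,\dots,x_K\in\mathbb R^d$. For $\sigma>0$ and a positive-definite $\Sigma_0$, the model is

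$$
\theta\sim\mathcal N(\mu_0,\Sigma_0),\qquad Y_t=x_{A_t}^\top\theta+\sigma\xi_t, \tag{1}
$$

where $A_t$ is the arm pulled in round $t$ and the $\xi_t$ are independent standard Gaussians, independent of $\theta$. The best arm $i_*(\theta)=\arg\max_i x_i^\top\theta$ is almost surely unique.

Let $H_n$ be the history of arms and rewards. If it contains $n_k$ pulls of arm $k$, the posterior of $\theta$ is $\mathcal N(\hat\mu_n,\hat\Sigma_n)$, where $\hat\mu_n=\mathbb E[\theta\mid H_n]$ and (Bishop, 2006, Section 3.3)

$$
\hat\Sigma_n^{-1}=\Sigma_0^{-1}+\sigma^{-2}\sum_{k\in[K]}n_kx_kx_k^\top. \tag{2}
$$

### 2.1 Prior-Informed BAI

PI-BAI chooses the counts $n_1,\dots,n_K$ before seeing any reward. It collects these samples and returns $J_n=\arg\max_i x_i^\top\hat\mu_n$, with ties broken by any fixed rule. Its expected PoE is $\mathcal P_n=\mathbb P(J_n\neq i_*(\theta))$, where the probability covers both $\theta$ and the rewards.

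**Analysis overview.** For $i\neq j$, consider the gap $(x_i-x_j)^\top\theta$. Its prior mean, prior standard deviation and posterior standard deviation are

$$
m_{ij}=(x_i-x_j)^\top\mu_0,\qquad v_{ij}=\|x_i-x_j\|_{\Sigma_0},\qquad s_{ij}=\|x_i-x_j\|_{\hat\Sigma_n}.
$$

All three are deterministic, and $0<s_{ij}\le v_{ij}$.

**Theorem 2.1 (General upper bound).** *For any fixed counts $n_1,\dots,n_K\ge0$ in model (1),*

$$
\mathcal P_n\le\frac14\sum_{i\ne j}\frac{s_{ij}}{v_{ij}}\exp\left(-\frac{m_{ij}^2}{2v_{ij}^2}\right). \tag{3}
$$

The constant $1/4$ cannot be lowered: with two arms, equal prior means and no samples, both sides equal $1/2$. Section 4 contains the complete proof.

## 3 BANDIT SETTINGS

We now write (3) in the notation of Nguyen et al. (2025). The substitutions are carried out in Appendix C. Fix $\omega\in\Delta_K^+$. As they do in their Appendix C.2, we take the counts $n_i=\omega_in$ to be integers. Appendix B handles rounding.

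### 3.1 Multi-Armed Bandits

In the multi-armed bandit (MAB), the mean rewards $\theta_i\sim\mathcal N(\mu_{0,i},\sigma_{0,i}^2)$ are independent. This is (1) with $x_i=e_i$ and a diagonal $\Sigma_0$.

**Corollary 3.1 (Upper bound for MAB).** *Let $a_i=\sigma^2/n+\omega_i\sigma_{0,i}^2$ and*

$$
\phi_{i,j}(\omega)=\frac{\sigma_{0,i}^4\omega_ia_j+\sigma_{0,j}^4\omega_ja_i}{\sigma^2\sigma_{0,i}^2a_j+\sigma^2\sigma_{0,j}^2a_i}.
$$

*Then*

$$
\mathcal P_n\le\frac14\sum_{i\ne j}\frac{1}{\sqrt{1+n\phi_{i,j}(\omega)}}\exp\left(-\frac{(\mu_{0,i}-\mu_{0,j})^2}{2(\sigma_{0,i}^2+\sigma_{0,j}^2)}\right).
$$

*Moreover, $\phi_{i,j}(\omega)=\Omega(1)$ and $\mathcal P_n=\mathcal O(1/\sqrt n)$.*

Without the factor $1/4$, this is their Theorem 4.1.

### 3.2 Linear Bandits

The linear bandit is model (1) itself. The original bound is expressed through

$$
c_{i,j}(\omega)=\mathrm{Var}\big((x_i-x_j)^\top\hat\mu_n\big)=v_{ij}^2-s_{ij}^2. \tag{4}
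$$

The first equality is the definition of $c_{i,j}$. The second is the law of total variance, and together with (2) it gives $c_{i,j}$ in closed form.

**Corollary 3.2 (Upper bound for linear bandits).** *With $\tilde\Sigma_n=n\hat\Sigma_n$,*

$$
\mathcal P_n\le\frac14\sum_{i\ne j}\left(1+\frac{n\,c_{i,j}(\omega)}{\|x_i-x_j\|^2_{\tilde\Sigma_n}}\right)^{-1/2}\exp\left(-\frac{(\mu_0^\top x_i-\mu_0^\top x_j)^2}{2\|x_i-x_j\|_{\Sigma_0}^2}\right).
$$

*If the arms span $\mathbb R^d$, then $\mathcal P_n=\mathcal O(1/\sqrt n)$.*

Without the factor $1/4$, this is their Theorem 4.2.

### 3.3 Hierarchical Bandits

Here a latent vector $\mu\sim\mathcal N(\nu,\Sigma)$ in $\mathbb R^L$ is drawn first. Given $\mu$, the mean rewards $\theta_i\sim\mathcal N(b_i^\top\mu,\sigma_{0,i}^2)$ are independent, with known $b_i\in\mathbb R^L$ and $\sigma_{0,i}>0$. If $B$ is the matrix with rows $b_i^\top$, this is (1) with

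$$
x_i=e_i,\qquad\mu_0=B\nu,\qquad\Sigma_0=B\Sigma B^\top+\mathrm{diag}(\sigma_{0,i}^2). \tag{5}
$$

Let $\hat\sigma_{n,i}^2=\mathrm{Var}(\theta_i\mid H_n)$, and define $c_{i,j}$ by (4).

**Corollary 3.3 (Upper bound for hierarchical bandits).**

$$
\mathcal P_n\le\frac{\sqrt2}{4}\sum_{i\ne j}\left(1+\frac{c_{i,j}(\omega)}{\hat\sigma_{n,i}^2+\hat\sigma_{n,j}^2}\right)^{-1/2}\exp\left(-\frac{(\nu^\top b_i-\nu^\top b_j)^2}{2(\|b_i-b_j\|_\Sigma^2+\sigma_{0,i}^2+\sigma_{0,j}^2)}\right).
$$

*Moreover, $c_{i,j}(\omega)=\Omega(1)$, $\hat\sigma_{n,i}^2=\Theta(1/n)$ and $\mathcal P_n=\mathcal O(1/\sqrt n)$.*

Without the factor $\sqrt2/4$, this is their Theorem 4.4 in the form reached in their proof. Their printed statement omits the squares on $\hat\sigma_{n,i}$ and $\hat\sigma_{n,j}$. Appendix B shows that this is a misprint.

## 4 GENERAL PROOF SCHEME

**Proof of Theorem 2.1.** For $i<j$, let $E_{ij}$ be the event $\{J_n,i_*(\theta)\}=\{i,j\}$, so that $\mathcal P_n=\sum_{i<j}\mathbb P(E_{ij})$. Fix a pair and drop its indices from $m$, $v$ and $s$. The gap $D=(x_i-x_j)^\top\theta$ has prior law $\mathcal N(m,v^2)$, with density $f$. It has posterior law $\mathcal N(M,s^2)$, with density $f_H$, where $M=(x_i-x_j)^\top\hat\mu_n$.

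**From an error to a tie.** Condition on $H_n$, which determines $J_n$. If $J_n=j$, then $M\le0$, and $E_{ij}$ requires $D\ge0$. For $u\ge0$ we have $(u-M)^2\ge u^2+M^2$, that is, $f_H(u)\le f_H(0)e^{-u^2/(2s^2)}$. Hence

$$
\mathbb P(E_{ij}\mid H_n)\le\int_0^\infty f_H(0)\,e^{-u^2/(2s^2)}\,du=\sqrt{\frac\pi2}\;s\,f_H(0). \tag{6}
$$

The case $J_n=i$ is symmetric, and in all other cases the left-hand side is zero.

**From the posterior to the prior.** By the tower rule, $\mathbb E\int_0^\varepsilon f_H=\mathbb P(0\le D\le\varepsilon)=\int_0^\varepsilon f$. Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Both densities are continuous and $f_H\le1/s$, so bounded convergence gives

$$
\mathbb E[f_H(0)]=f(0). \tag{7}
$$

Taking expectations in (6) therefore yields

$$
\mathbb P(E_{ij})\le\sqrt{\frac\pi2}\;s\,f(0)=\frac{s}{2v}\exp\left(-\frac{m^2}{2v^2}\right).
$$

Summing over $i<j$ gives (3), in which each pair appears twice. ∎

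**Adaptive allocations.** Nguyen et al. (2025, Section 5) identify the expectation over $H_n$ as the obstacle to treating adaptive algorithms. Identity (7) does not depend on how the history was generated, which gives the following extension.

**Corollary 4.1 (Upper bound under adaptive sampling).** *Consider any sampling rule, possibly adaptive and randomized, that uses at most $n$ samples and always pulls each arm $k$ at least $n_k$ times. If the arm with the largest posterior mean is recommended, then (3) holds with $s_{ij}$ computed from $n_1,\dots,n_K$.*

*Proof.* The sampling rule contributes to the likelihood only factors that do not involve $\theta$. The posterior is therefore Gaussian, with covariance (2) evaluated at the realized counts. The realized posterior standard deviation of $D$ is at most $s$, so (6) still holds. It takes finitely many positive values, so $f_H$ is uniformly bounded and (7) still holds. ∎

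For example, the warm-up allocations of Nguyen et al. (2025) are covered once a fixed fraction of the budget is reserved for uniform sampling.

## 5 CONCLUSION

Up to a universal constant, each term of (3) is the posterior standard deviation of a gap times the prior density of that gap at zero. This explains why the exponent involves only the prior, and why no model needs a separate probabilistic analysis. Identity (7) holds well beyond Gaussian models, so an extension to other priors mainly requires a substitute for (6).

## ORGANIZATION OF THE APPENDIX

Appendix A compares our argument with earlier ones. Appendix B treats rounding and two misprints in the original statements. Appendix C derives Corollaries 3.1–3.3 from Theorem 2.1.

## A EXTENDED RELATED WORK

**Differences with Nguyen et al. (2025).** The conditioning on $H_n$ and the split over pairs are theirs. Inequality (6) is the textbook bound $\mathbb P(Z\ge z)\le\frac12e^{-z^2/2}$ for a standard Gaussian $Z$ and $z\ge0$, which they use without the factor $\frac12$. Our step is to recognize its right-hand side as a posterior density and apply (7). This removes the following parts of their Appendices C.1–C.4:

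- the marginal law of the history in the MAB and hierarchical models;
- the expectations and covariances of the posterior means in all three models;
- the lemma that evaluates $\mathbb E[e^{-X^2/(2a^2)}]$ for a Gaussian $X$;
- the Sylvester and Sherman–Morrison identities in the linear model;
- the four lemmas on hierarchical posteriors.

They also use the law of total variance. We need it only to translate Theorem 2.1 into their notation $c_{i,j}$, and not at all in the MAB case.

Their hierarchical proof takes $\mathrm{Var}(\theta_i-\theta_j\mid H_n)$ to be $\hat\sigma_{n,i}^2+\hat\sigma_{n,j}^2$, which leaves out the posterior covariance of the two arms. Our Appendix C.3 allows for this covariance at the cost of a factor $\sqrt2$, so their bound stands.

**Ties in Bayesian BAI.** Nearly tied instances determine the Bayesian simple regret (Komiyama et al., 2024) and the fixed-confidence sample complexity (Jang et al., 2024; Russo and Pacchiano, 2026). For independent Gaussian priors with a common variance, Huang et al. (2026) prove an asymptotic lower bound of order $\kappa/\sqrt n$ on the expected PoE. Here $\kappa$ is the prior density at zero of the gap between the two best arms. Our argument uses the posterior density of a pairwise tie, whose expectation is known exactly at every budget.

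**Density ratios.** The quantity $f_H(0)/f(0)$ is the Savage–Dickey form of the Bayes factor for the hypothesis $D=0$ (Dickey and Lientz, 1970). Thus (7) is an instance of the fact that likelihood ratios have mean one. The reciprocal prior-to-posterior ratio is used by Neiswanger and Ramdas (2021) to build confidence sequences from adaptively collected data.

## B ADDITIONAL DISCUSSIONS

**Rounding.** PI-BAI actually uses $n_i=\lfloor\omega_in\rfloor$. Suppose $\omega_in\ge1$ for all $i$, so that $n_i\ge\omega_in/2$. By (2), $\hat\Sigma_n$ is then at most twice its value at the nominal counts $\omega_in$, in the positive-semidefinite order. Each $s_{ij}$ thus grows by a factor of at most $\sqrt2$.

The substitutions in Appendix C are algebraic and remain valid for real counts, with $c_{i,j}=v_{ij}^2-s_{ij}^2$. Corollaries 3.1–3.3, evaluated at the nominal counts, therefore hold with constants $\sqrt2/4$, $\sqrt2/4$ and $1/2$. All three are below the original constant $1$.

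Some condition on rounding is necessary. Take $K=2$, $n=1$, $\omega=(\frac12,\frac12)$ and independent $\mathcal N(0,1)$ priors. No sample is drawn, so $\mathcal P_n=\frac12$, while the nominal bound tends to $0$ as $\sigma\to0$.

**The squares in the hierarchical bound.** Multiply $\nu$, $\sigma$ and every $\sigma_{0,i}$ by $\lambda$, and $\Sigma$ by $\lambda^2$. This change of units leaves $\mathcal P_n>0$ and the exponents unchanged, but multiplies $c_{i,j}/(\hat\sigma_{n,i}+\hat\sigma_{n,j})>0$ by $\lambda$. The bound without squares would tend to $0$ as $\lambda\to\infty$, so it cannot hold in general. When all $\hat\sigma_{n,i}\le1$, it follows from Corollary 3.3.

**The expansion of $c_{i,j}$.** Nguyen et al. (2025) define $c_{i,j}$ as the variance in (4) and then expand it. We use their definition, and (4) makes the expansions unnecessary.

In the linear model, with $V=\sum_kn_kx_kx_k^\top$, one has $\mathrm{Cov}(\sum_tY_tx_{A_t})=\sigma^2V+V\Sigma_0V$. The expansion derived in their Appendix C.3 gives the positive-semidefinite term $(x_k^\top\Sigma_0x_k)x_kx_k^\top$ the weight $n_k$ in place of $n_k^2$. This can only decrease $c_{i,j}$, so Corollary 3.2 also implies the resulting bound whenever that bound is defined.

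## C MISSING PROOFS

In each setting, the exponent in Section 3 is $-m_{ij}^2/(2v_{ij}^2)$ by definition, using (5) in the hierarchical case. It remains to rewrite $s_{ij}/v_{ij}$ and to check the rates.

### C.1 Proof for Multi-Armed Bandits

By (2), $\hat\Sigma_n$ is diagonal with entries $\sigma^2\sigma_{0,i}^2/(na_i)$. The prior variance $\sigma_{0,i}^2$ exceeds this entry by $\omega_i\sigma_{0,i}^4/a_i$. Hence

$$
\frac{v_{ij}^2}{s_{ij}^2}=1+n\,\frac{\omega_i\sigma_{0,i}^4/a_i+\omega_j\sigma_{0,j}^4/a_j}{\sigma^2\sigma_{0,i}^2/a_i+\sigma^2\sigma_{0,j}^2/a_j}=1+n\phi_{i,j}(\omega).\qquad∎
$$

### C.2 Proof for Linear Bandits

By (4), $v_{ij}^2/s_{ij}^2=1+c_{i,j}/s_{ij}^2$, and $s_{ij}^2=\|x_i-x_j\|^2_{\tilde\Sigma_n}/n$. ∎

### C.3 Proof for Hierarchical Bandits

The variance of a difference is at most twice the sum of the variances, so $s_{ij}^2\le2(\hat\sigma_{n,i}^2+\hat\sigma_{n,j}^2)$. By (4),

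$$
\frac{v_{ij}^2}{s_{ij}^2}=1+\frac{c_{i,j}}{s_{ij}^2}\ge\frac12\left(1+\frac{c_{i,j}}{\hat\sigma_{n,i}^2+\hat\sigma_{n,j}^2}\right).\qquad∎
$$

### C.4 Proof of the Rates

Suppose the arms span $\mathbb R^d$, which is automatic when $x_i=e_i$. Then $G=\sum_k\omega_kx_kx_k^\top$ is positive definite, and (2) gives $n\hat\Sigma_n\to\sigma^2G^{-1}$. So $ns_{ij}^2$ and $n\hat\sigma_{n,i}^2$ have finite positive limits. The same is then true of $c_{i,j}=v_{ij}^2-s_{ij}^2$ and, in the MAB case, of $\phi_{i,j}=(v_{ij}^2-s_{ij}^2)/(ns_{ij}^2)$. Finally, (3) gives $\mathcal P_n=\mathcal O(1/\sqrt n)$. ∎
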